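# TOWER BOUNDS FOR QUASICONVEX SCALARISATION IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Strong duality for multiobjective fractional programs starts from an efficient solution. We determine how many scalar subproblems are needed to find one. The programs have $p$ convex-over-concave ratios, with known bounds on the data and a compact convex feasible set. The methods are deterministic and see the program only through minimisers of quasiconvex subproblems. In the worst case exactly $p$ subproblems are needed. With $q<p$ subproblems one can still find a point at which no ratio can fall by more than $\varepsilon$ unless another rises by more than $\delta$. As $\varepsilon\to0$, however, the best value of $1/\delta$ is a tower of exponentials of height $\lceil p/q\rceil-1$. We also find the exponent of $1/\varepsilon$ at the top of the tower.

## 1 INTRODUCTION AND PRELIMINARIES

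We study the program

$$(FP):\qquad \text{Minimise }\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)\quad\text{subject to } h(x)\le 0 .$$

The feasible set $X$ is non-empty, compact and convex, and the data are continuous. On $X$, each $f_i$ is non-negative and convex and each $g_i$ is positive and concave. After scaling, there is a $\kappa>1$ such that $(f(x),g(x))$ lies in

$$Z=Z(p,\kappa)=\{z=(a,b)\in\mathbb R^p\times\mathbb R^p:\ 1\le b_i\le\kappa,\ 0\le a_i\le b_i\}$$

for all $x\in X$. Put $r_i(z)=a_i/b_i$. Inequalities and absolute values of vectors are read componentwise, and a scalar added to a vector is added to each component.

Solving (FP) amounts to minimising $r$ over the compact convex set

$$K=\{(a,b)\in Z:\ a\ge f(x),\ b\le g(x)\text{ for some }x\in X\}.\tag{1}$$

Conversely, minimising $r$ over any non-empty compact convex $K\subset Z$ is an instance of (FP) with linear ratios. We therefore work with all such sets $K$.

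**Definition 1.** Let $\varepsilon,\delta\ge0$. A point $z\in K$ is *$(\varepsilon,\delta)$-efficient* if no $w\in K$ satisfies both $r(w)\le r(z)+\delta$ and $r_i(w)<r_i(z)-\varepsilon$ for some $i$.

The case $\varepsilon=\delta=0$ is ordinary efficiency. A properly efficient point with Geoffrion constant $M$ [7] is $(\varepsilon,\varepsilon/M)$-efficient. Thus Definition 1 is an approximate form of proper efficiency with trade-off bound $\varepsilon/\delta$. See [8] for related notions.

**Definition 2.** A function $\Phi:Z\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is lower semicontinuous and quasiconvex. A *$q$-step method* is a deterministic rule which is not told $K$. At step $t=1,\dots,q$ it chooses an admissible $\Phi_t$, depending on the earlier answers, and receives a minimiser $z_t$ of $\Phi_t$ over $K$. It then returns a point of $K$ determined by the answers. Its guarantees must hold for every $K$ and every choice of minimisers.

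The value $+\infty$ lets a method add arbitrary closed convex constraints. The method may depend on $p,\kappa,\varepsilon$ and $\delta$. We count subproblems, and make no claim about running time when $K$ is given explicitly.

Singh [12] and Weir [14] obtained duals for programs which can be written with a common denominator. Weir [13] removed this restriction for properly efficient solutions, and Egudo [5] passed to efficient solutions. Egudo's strong duality theorems rest on $p$ single-ratio problems with added constraints $f_j-\epsilon_jg_j\le0$, following [2]. One of his alternative hypotheses for weak duality [5, Theorem 1(b)] asks that a weighted sum of the ratios be strictly pseudoconvex. This does not follow from the assumptions on $f$ and $g$, and minimising such sums is NP-hard [6]. One might hope to improve the theory by using fewer scalar problems. Ideally there would be a single aggregate of $f$ and $g$ which is always quasiconvex and whose minimisers are always efficient, as the weighted sum is in convex programming.

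The closest results known to us concern particular aggregates or particular programs. Debreu and Koopmans [4] describe the obstruction to quasiconvexity for additively decomposed functions. Sherali and Soyster [11] replace a lexicographic linear program by one weighted sum, with weights depending on the program. Choo [3] shows that efficient solutions of linear fractional programs on polytopes are properly efficient, with a constant depending on the solution. Abernethy, Schapire and Syed [1] compare successive optimisation with one sum of exponentials, and show that the latter can approach the lexicographic max-min solution arbitrarily slowly. We know of no earlier lower bound covering all quasiconvex aggregates, or adaptive sequences of them.

We prove that an efficient solution can be guaranteed in $q$ steps if and only if $q\ge p$. For $1\le q<p$, write

$$p=mq+s,\qquad 1\le s\le q,\qquad u=\lfloor q/s\rfloor,\tag{2}$$

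so that $m=\lceil p/q\rceil-1\ge1$. Let $\delta_q(\varepsilon)$ be the supremum of those $\delta$ for which some $q$-step method guarantees $(\varepsilon,\delta)$-efficiency, and let $\exp_m$ be the $m$-fold iterate of $\exp$. Theorems 2 and 3 show that, for fixed $p,q$ and $\kappa>1$,

$$\frac1{\delta_q(\varepsilon)}=\exp_m\!\big(\varepsilon^{-1/u+o(1)}\big)\qquad(\varepsilon\to0).\tag{3}$$

For four ratios, for example, one, two and three steps give $\exp_3(\varepsilon^{-1+o(1)})$, $\exp(\varepsilon^{-1+o(1)})$ and $\exp(\varepsilon^{-1/3+o(1)})$ respectively. Four steps give a polynomial bound.

Both lower bounds depend on the three lemmas below. We shall often use the identity

$$r_i\big((1-\rho)y+\rho w\big)=(1-\omega_i)r_i(y)+\omega_ir_i(w),\qquad \omega_i=\frac{\rho\, b_i(w)}{(1-\rho)b_i(y)+\rho\, b_i(w)},\tag{4}$$

in which $\rho/\kappa\le\omega_i\le\kappa\rho$ and $(1-\rho)/\kappa\le1-\omega_i\le\kappa(1-\rho)$.

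For the first two lemmas, fix $\delta\ge0$ and an admissible $\Phi$ on $Z=Z(d,\kappa)$, and put

$$\mu=\kappa^{1/5},\qquad \eta=\frac{\mu-1}{\mu+1},\qquad \nu=1+\eta,\qquad B=\frac{2\kappa^2}{\eta}.$$

**Definition 3.** A *cell* with *free set* $J\ne\emptyset$ and *lengths* $\ell_j>0$ is a product $Y=\prod_iY_i\subset Z$ in which $Y_i$ is a single point for $i\notin J$, and

$$Y_j=\{(a_j,b_j):\ \beta_j\le b_j\le\mu\beta_j,\ \ \alpha_j\le a_j/b_j\le\alpha_j+\ell_j\}\qquad(j\in J).$$

A *$\delta$-trap* for $\Phi$ consists of a point $y\in Z$ and a cell $Y$ such that $y$ minimises $\Phi$ over $\operatorname{conv}(\{y\}\cup Y)$ and every $w\in Y$ satisfies

$$r_j(w)\le r_j(y)\quad(j\in J),\qquad r_i(w)\le r_i(y)+\delta\quad(i\notin J).$$

A vector $\lambda\ge0$ with $0<\sum\lambda_i\le1/16$ is *excluded* if $\Phi$ has no $\delta$-trap with free set $\operatorname{supp}\lambda$ and lengths $\lambda_j/B$.

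The substitution

$$(a_j,b_j)\mapsto\left(\frac{a_j-\alpha_jb_j}{\ell_j\beta_j},\ \frac{b_j}{\beta_j}\right)\tag{5}$$

identifies a cell affinely with $Z(|J|,\mu)$ and turns $r_j$ into $(r_j-\alpha_j)/\ell_j$. A trap therefore leaves a smaller problem of the same kind unresolved. The first lemma says that, without traps, the denominators can be moved almost at will at a small cost in the ratios.

**LEMMA 1.** *Let $\lambda$ be excluded, let $y\in Z$ satisfy $r(y)\ge\lambda$, and let $H\subset\{1,\dots,d\}$. Let $\theta\in[0,\delta]^d$ vanish on $\operatorname{supp}\lambda$ and satisfy $r(y)+\theta\le1$. Then there is a $\tilde y\in Z$ with*

$$\Phi(\tilde y)<\Phi(y),\qquad r(\tilde y)\ge r(y)-\lambda+\theta/2,$$

*and with $b_i(\tilde y)\ge\mu^3$ for $i\in H$ and $b_i(\tilde y)\le\mu^2$ for $i\notin H$.*

PROOF: Define a cell $Y$ with free set $J=\operatorname{supp}\lambda$ as follows. Let $\beta_i=\mu^4$ for $i\in H$ and $\beta_i=1$ otherwise. For $j\in J$ take $\alpha_j=r_j(y)-\lambda_j$ and $\ell_j=\lambda_j/B$. For $i\notin J$ take the point with denominator $\beta_i$ and ratio $r_i(y)+\theta_i$.

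Let $\tilde y=(1-\rho)y+\rho w$, with $w\in Y$, minimise $\Phi$ over $\operatorname{conv}(\{y\}\cup Y)$. Since $(y,Y)$ is not a trap, $\Phi(\tilde y)<\Phi(y)$.

The pair $(\tilde y,Y)$ is not a trap either, although it satisfies the minimality condition and the conditions for $i\notin J$. So for some $j\in J$, by (4),

$$r_j(y)-\omega_j\lambda_j\le r_j(\tilde y)<r_j(y)-\lambda_j+\lambda_j/B .$$

Hence $1-\omega_j<1/B$ and $1-\rho<\kappa/B$. For every $i$, both $1-\omega_i$ and $|b_i(\tilde y)-b_i(w)|$ are then less than $\kappa^2/B=\eta/2$. The bound on $r(\tilde y)$ follows from (4), since $\omega_i>1/2$. The bounds on $b(\tilde y)$ follow from $\eta/2<\mu-1$. ∎

For $\sigma\in[d-\frac12,d]$ put

$$c(\sigma)=\min\Big\{\Phi(y):\sum_i r_i(y)\ge\sigma\Big\},\qquad A_\sigma=\{y\in Z:\Phi(y)\le c(\sigma),\ r(y)\ge\tfrac1{16}\}.$$

The set $A_\sigma$ is compact and convex, and contains the minimisers defining $c(\sigma)$. For each strictly positive $\tau\in\mathbb R^d$, choose a maximiser $y(\tau)$ of $\tau\cdot r$ over $A_\sigma$ and write $R(\tau)=r(y(\tau))$. Let $\mathbf 1=(1,\dots,1)$.

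**LEMMA 2.** *Let $\lambda$ and $\lambda'$ be excluded.*

(a) *$\sigma\le\sum_iR_i(\mathbf 1)<\sigma+\sum_i\lambda_i$. In particular $R(\mathbf 1)\ge1/2$.*

(b) *If $R(\tau)\ge1/4$ and $\nu^{-1}\le\tau_i/\tau_i'\le\nu$ for all $i$, then*

$$(\tau+\tau')\cdot|R(\tau)-R(\tau')|\le\frac4\eta\,(\tau\cdot\lambda+\tau'\cdot\lambda').$$

PROOF: The first inequality in (a) is immediate. If the second failed, Lemma 1 applied to $y(\mathbf 1)$ with $\theta=0$ would give a point with $\sum r_i\ge\sigma$ and $\Phi<c(\sigma)$, which is impossible.

For (b), write $R=R(\tau)$, $R'=R(\tau')$ and $H=\{i:R_i\ge R_i'\}$. Apply Lemma 1, with $\lambda$ and $\theta=0$, to $y(\tau)$ and $H$, and also to $y(\tau')$ and the complement of $H$. Let $z$ be the midpoint of the two resulting points. In (4), the point coming from the larger of $R_i,R_i'$ has weight at least $\mu/(\mu+1)=(1+\eta)/2$. Therefore

$$r(z)\ge\frac{R+R'}2+\frac\eta2|R-R'|-\lambda\ge\frac1{16}.$$

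By quasiconvexity $z\in A_\sigma$, so $\tau\cdot r(z)\le\tau\cdot R$. This gives

$$\tau\cdot(R'-R)+\eta\,\tau\cdot|R-R'|\le2\tau\cdot\lambda .$$

The same construction with $\lambda'$ gives

$$\tau'\cdot(R-R')+\eta\,\tau'\cdot|R-R'|\le2\tau'\cdot\lambda'.$$

Add these inequalities and use $|\tau-\tau'|\le\frac\eta2(\tau+\tau')$. ∎

The third lemma chains traps together. It is a resisting oracle argument in the manner of Nemirovsky and Yudin [9].

**LEMMA 3.** *Let $m,q\ge1$, $qm<p$ and $\delta\ge0$. For $t=1,\dots,q$ put $d_t=p-(t-1)m$ and $\kappa_t=\kappa^{1/5^{t-1}}$. Suppose that a $\delta$-trap with $d_t-m$ free indices has been assigned to each admissible function on $Z(d_t,\kappa_t)$.*

*Then for every $q$-step method there are a polytope $K$ with at most $q+1$ vertices, a valid sequence of answers and a point $w\in K$ such that the output $z^*$ satisfies*

$$r(w)\le r(z^*)+\delta,\qquad r_j(w)\le r_j(z^*)-\Lambda_j\quad(j\in J).\tag{6}$$

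*Here $J$ is the set of $p-qm$ indices which stay free through a succession of $q$ of the assigned traps, one for each $t$, and $\Lambda_j$ is the product of the lengths of $j$ in those traps.*

PROOF: We construct sets $Z=Y^0\supset Y^1\supset\dots\supset Y^q$ and points $y_t\in Y^{t-1}$, where $Y^{t-1}$ is identified with $Z(d_t,\kappa_t)$ by repeated use of (5). Put $Q_t=\operatorname{conv}\{y_1,\dots,y_t\}$ and $Q_0=\emptyset$. When the method chooses $\Phi_t$, define

$$\hat\Phi(y)=\min\{\Phi_t(z):z\in\operatorname{conv}(Q_{t-1}\cup\{y\})\}\qquad(y\in Y^{t-1}).$$

This function is admissible. For $t=1$ it is $\Phi_1$. For $t>1$, lower semicontinuity follows from compactness. To check quasiconvexity, let the minima for $y,y'$ be attained at $z=(1-\rho)x+\rho y$ and $z'=(1-\rho')x'+\rho'y'$, with $x,x'\in Q_{t-1}$. Let $y''=\pi y+(1-\pi)y'$ with $0\le\pi\le1$. It suffices that $[z,z']$ meet $\operatorname{conv}(Q_{t-1}\cup\{y''\})$. This is clear if $\rho\rho'=0$. Otherwise, combine $z$ and $z'$ with weights proportional to $\pi/\rho$ and $(1-\pi)/\rho'$.

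Let $(y_t,Y^t)$ be the trap assigned to $\hat\Phi$, and answer with a minimiser $z_t$ of $\Phi_t$ over $Q_t$. Each point of $G_t=\operatorname{conv}(Q_t\cup Y^t)$ lies in $\operatorname{conv}(Q_{t-1}\cup\{y\})$ for some $y\in\operatorname{conv}(\{y_t\}\cup Y^t)$. Since $\hat\Phi(y)\ge\hat\Phi(y_t)=\Phi_t(z_t)$, the point $z_t$ minimises $\Phi_t$ over $G_t$.

The sets $G_t$ decrease, so the answers are valid for every $K$ with $Q_q\subset K\subset G_q$. Taking $K=Q_q$ shows that $z^*\in Q_q$.

Let $w\in Y^q$ minimise all the free ratios. On $Y^q$, the original ratio $r_j$ ranges over an interval of length $\Lambda_j$ for each $j\in J$. Since $Y^q\subset Y^t$ and all lengths are at most $1$, the trap inequalities give (6) with any $y_t$ in place of $z^*$. By (4), they hold at every point of $Q_q$. Now take $K=\operatorname{conv}(Q_q\cup\{w\})$. ∎

**Remark 1.** The polytope $G_t\supset K$ is fixed at step $t$, and the proof is unchanged if it is disclosed to the method. So the lower bounds persist if each answer comes with valid inequalities certifying its optimality, provided that the adversary may choose them.

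## 2 EXACT EFFICIENCY

One step finds a weakly efficient point, by minimising any one ratio. One step also tests a given $z\in K$ for efficiency: minimise $\sum_i(a_i-r_i(z)b_i)$ subject to every summand being non-positive. This section shows that finding an efficient point takes $p$ steps.

**LEMMA 4.** *If $d\ge2$, every admissible function on $Z(d,\kappa)$ has a $0$-trap with $d-1$ free indices.*

PROOF: Suppose not. Then, with $\delta=0$, all sufficiently small $\lambda\ge0$ with exactly one zero entry are excluded.

Fix $\sigma$, and let $\lambda,\lambda'\to0$ in Lemma 2. By (a), the vector $R^\sigma=R(\mathbf 1)$ has sum $\sigma$. By repeated use of (b), $R(\tau)=R^\sigma$ for every $\tau>0$. Hence $r(y)\le R^\sigma$ for all $y\in A_\sigma$. The sets $A_\sigma$ increase with $\sigma$, so each $R_i^\sigma$ is non-decreasing in $\sigma$. Since their sum is $\sigma$, each is also continuous.

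Fix $i$ and $\sigma>d-\frac12$. Lemma 1, applied to $y(\mathbf 1)$ with $\lambda_i=0$, gives a point $\tilde y$ with

$$\Phi(\tilde y)<c(\sigma),\qquad r(\tilde y)\ge\tfrac1{16},\qquad r_i(\tilde y)\ge R_i^\sigma .$$

Compactness and lower semicontinuity give $c(\sigma')\to c(\sigma)$ as $\sigma'\uparrow\sigma$. So for all $\sigma'<\sigma$ close enough to $\sigma$ we have $\tilde y\in A_{\sigma'}$, and therefore $R_i^{\sigma'}=R_i^\sigma$.

A continuous function which is constant on a left neighbourhood of each point is constant. Thus no $R^\sigma_i$ depends on $\sigma$, which contradicts $\sum_iR_i^\sigma=\sigma$. ∎

**THEOREM 1 (EXACT BOUND).** *Let $\kappa>1$ and $q\ge1$. A $q$-step method which guarantees an efficient solution exists if and only if $q\ge p$. For $q<p$, every method can fail on a polytope with at most $q+1$ vertices.*

PROOF: For sufficiency, minimise $r_t$ at step $t$ subject to $r_j\le r_j(z_{t-1})$ for $j<t$. Then $z_p$ is a lexicographic minimum, and so is efficient. For $q<p$, apply Lemma 3 with $m=1$, $\delta=0$ and the traps of Lemma 4. By (6), the output is not efficient. ∎

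**Remark 2.** The lexicographic steps are single-ratio problems with constraints $f_j-\epsilon_jg_j\le0$, as in [5, Lemma 2]. Theorem 1 says that allowing arbitrary quasiconvex objectives and convex constraints does not save even one of them.

## 3 TOWER TYPE LOWER BOUNDS

We now prove a quantitative version of Lemma 4. By Lemma 2(b), a ratio with a large weight hardly moves when the weights change. Raising one weight for $T$ moves therefore pays for exponentially many moves of the others. Iterating this produces the tower.

**LEMMA 5.** *Let $1\le m<d$. There are $c_1,L^*>0$, depending only on $d$ and $\kappa$, with the following property. If $L\ge L^*$ and $\delta=1/\exp_m(L)$, then every admissible function on $Z(d,\kappa)$ has a $\delta$-trap with $d-m$ free indices, in which one length is at least $c_1/(L\log L)$ and all the others are at least $c_1/\log L$.*

PROOF: Let $T=\lceil\log L/\log\nu\rceil$, so that $L\le\nu^T\le2L$. Take $L$ so large that $T\ge2/\eta$, $(T-1)\log\nu\ge1$ and $\delta\le1/(8d)$. Put

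$$\gamma=\frac{\eta}{128d^3T},\qquad \xi=\frac{8d\gamma}{\eta}=\frac1{16d^2T}.$$

Consider the vectors $\lambda$ with one entry $\gamma\nu^{-T}$, with $d-m-1$ entries $\gamma$, and with $m$ zero entries. If one of them is not excluded, we have the required trap. Suppose then that all are excluded, and fix $\sigma=d-\frac12$.

Define $T_0=0$ and $T_{k+1}=\lfloor T\nu^{T_k}\rfloor$. Then $T_1=T$ and

$$\nu^{T_{k+1}}\ge\exp\big((T-1)\nu^{T_k}\log\nu\big)\ge\exp(\nu^{T_k}).$$

So the sequence increases, and

$$\nu^{T_{m+1}}\ge\exp_m(L)=1/\delta.\tag{7}$$

Let $W$ consist of the non-negative integer vectors $v\in\mathbb Z^d$ such that, for each $k=0,\dots,m+1$, at most $m+1-k$ entries exceed $T_k$. Lowering an entry towards zero preserves membership of $W$. Put $\tau(v)=(\nu^{v_1},\dots,\nu^{v_d})$ and $R[v]=R(\tau(v))$.

Among the $d-m$ smallest entries of $v\in W$, one is at most $T$ and the rest are zero. Hence one of our vectors $\lambda$ satisfies $\tau(v)\cdot\lambda\le d\gamma$. Call $v,v'\in W$ *adjacent* if $|v-v'|\le1$. For adjacent vectors with $R[v]\ge1/4$, Lemma 2(b) gives

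$$|R_i[v]-R_i[v']|\le\xi\,\nu^{-\max(v_i,v_i')}\qquad(i=1,\dots,d).\tag{8}$$

We claim that

$$|R[v]-R[0]|\le\frac1{8d}\qquad(v\in W).\tag{9}$$

We prove this on $W_M=\{v\in W:v\le M\}$ by induction on $M$, the case $M=0$ being trivial. Assume it on $W_{M-1}$. Each $v\in W_M$ is adjacent to $\min(v,M-1)\in W_{M-1}$, so Lemma 2(a) and (8) give

$$R[v]\ge\tfrac12-\tfrac1{8d}-\xi\ge\tfrac14 .$$

Thus (8) holds for all adjacent pairs in $W_M$.

Fix $v\in W_M$ and an index $i$. We move $v$ to $0$ through adjacent vectors of $W_M$, in stages $k=1,2,\dots$. At the start of stage $k$ we shall have $v_i\ge T_{k-1}$. The stage has two parts.

(i) Lower to zero all entries $v_j\le T_k$ with $j\ne i$, simultaneously and one unit at a time. This takes at most $T_k$ moves. By (8), it changes $R_i$ by at most $\xi T_k\nu^{-T_{k-1}}\le\xi T$.

(ii) If all entries other than $v_i$ are now zero, lower $v_i$ to zero and stop. Otherwise some entry exceeds $T_k$, so $M>T_k$. In this case raise $v_i$ to $T_k$, if it is smaller, and go to the next stage.

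While $v_i$ is being raised, the other non-zero entries all exceed $T_k$, so there are at most $m+1-k$ of them. Hence at most $m+2-k\le m+1-l$ entries exceed $T_l$ when $l<k$. The counts for $l\ge k$ do not change. So the path stays in $W_M$.

The process stops by stage $m+1$. All the raising moves together change $R_i$ by at most $\xi\sum_{j\ge1}\nu^{-j}=\xi/\eta$, and the same bound holds for the final descent. The total change is at most

$$\xi\big((m+1)T+2/\eta\big)\le2dT\xi=\frac1{8d}.$$

This proves (9).

By Lemma 2(a), $\sum_iR_i[0]<d-\frac14$, so $R_i[0]\le1-1/(4d)$ for some $i$. Let $v\in W$ have $v_i=T_{m+1}$ and all other entries zero. By (9), $R_i[v]+\delta\le1$ and $R[v]\ge1/4$.

Apply Lemma 1 to $y(\tau(v))$, using one of our vectors $\lambda$ with $\lambda_i=0$, and taking $\theta_i=\delta$ and $\theta_j=0$ for $j\neq i$. The resulting point lies in $A_\sigma$. Maximality of $y(\tau(v))$ therefore gives

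$$\nu^{T_{m+1}}\delta/2\le\tau(v)\cdot\lambda\le d\gamma<1/2,$$

which contradicts (7). ∎

**THEOREM 2 (LOWER BOUND).** *Let $\kappa>1$ and $1\le q<p$, and define $m,u$ by (2). There is a $c=c(p,\kappa)>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$\frac1{\delta_q(\varepsilon)}\ge\exp_m\left(\frac{c\,\varepsilon^{-1/u}}{(\log(1/\varepsilon))^{q}}\right).$$

*This holds even if $K$ is known to be a polytope with at most $q+1$ vertices.*

PROOF: Let $L$ be the argument of $\exp_m$ in the statement, and let $\delta=1/\exp_m(L)$. For small $\varepsilon$, Lemma 5 applies to all the spaces $Z(d_t,\kappa_t)$ of Lemma 3, with a common constant $c_1\le1$.

In each trap, mark the index to which the weaker length bound applies. There are $q$ marks in all, and $s$ indices stay free to the end. One of these, say $j$, is marked at most $u$ times. If $c<c_1^q$, then $\log L\le\log(1/\varepsilon)$ and

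$$\Lambda_j\ge\left(\frac{c_1}{\log L}\right)^qL^{-u}\ge\frac{c_1^q}{c}\,\varepsilon>\varepsilon .$$

By (6), the output is not $(\varepsilon,\delta)$-efficient, and the same is true for every larger $\delta$. ∎

For a single aggregate, the tower remains even if no trade-off bound is requested. It then governs the accuracy to which the aggregate must be minimised.

**COROLLARY 1.** *Let $p\ge2$, and let $\Phi:Z\to\mathbb R$ be quasiconvex and $1$-Lipschitz in the maximum norm. Suppose that, on every segment $K\subset Z$, each point at which $\Phi\le\min_K\Phi+\xi$ is $(\varepsilon,0)$-efficient. If $\xi>0$ and $\varepsilon>0$ is small enough in terms of $p$ and $\kappa$, then*

$$\frac\kappa\xi\ge\exp_{p-1}\left(\frac{c}{\varepsilon\log(1/\varepsilon)}\right).$$

PROOF: By Theorem 2, it suffices to show that a minimiser $z$ of $\Phi$ over any compact convex $K$ is $(\varepsilon,\xi/\kappa)$-efficient. Suppose that $w\in K$ shows otherwise. Let $w'$ have denominators $b(w)$ and ratios $\min(r(w),r(z))$. Then $\|w-w'\|_\infty\le\xi$, so $\Phi\ge\Phi(z)-\xi$ on $[z,w']$. But $z$ is not $(\varepsilon,0)$-efficient in this segment, contrary to the hypothesis. ∎

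## 4 TOWER TYPE UPPER BOUNDS

The lower bound is matched by nesting $m+1$ ratios inside a single one. Index these ratios by $0,\dots,m$, where $m\ge1$. Put

$$L_0=L,\qquad L_{k+1}=e^{3L_k},\qquad \chi_k(x)=e^{-2L_k}\big(e^{L_kx}-1\big).$$

For $a\ge0$ and $b>0$, define

$$\psi_0=\frac{a_0}{b_0},\qquad U_k=b_k\,\chi_k(\psi_k),\qquad \psi_{k+1}=\frac{a_{k+1}+U_k}{b_{k+1}}.\tag{10}$$

The function $\chi_k$ is convex and increasing, and $\chi_k(0)=0$. Its perspective $(x,b)\mapsto b\chi_k(x/b)$ is therefore convex, increasing in $x$ and non-increasing in $b$. By induction, each $U_k$ is non-negative, convex, non-decreasing in $a$ and non-increasing in $b$. In particular $\psi_m$ is quasiconvex.

**LEMMA 6.** *Let $L$ be sufficiently large in terms of $\kappa$. Suppose that $z,w\in Z(m+1,\kappa)$, that $z$ minimises $\psi_m$ over $[z,w]$, and that $r(w)\le r(z)+1/L_m$. Then*

$$r_0(w)>r_0(z)-1/L,\qquad r_k(w)>r_k(z)-e^{-L/4}\quad(1\le k\le m).$$

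PROOF: Functions without an argument are evaluated at $z$, and a dot denotes the derivative at $z$ in the direction $w-z$. Put

$$\Delta_k=r_k(w)-r_k(z),\qquad X_k=\frac{b_k}{b_k(w)}\dot\psi_k,\qquad D_k=U_k+\dot U_k .$$

Differentiating (10) gives $X_0=\Delta_0$ and

$$D_k=b_k(w)\big(\chi_k(\psi_k)+\chi_k'(\psi_k)X_k\big)\le b_k(w)\,\chi_k'(\psi_k)\Big(\frac1{L_k}+X_k\Big),\tag{11}$$

$$X_{k+1}=\Delta_{k+1}+\frac{D_k}{b_{k+1}(w)}-\frac{U_k}{b_{k+1}}.\tag{12}$$

If $\psi_k\le3/2$, then $U_k\le\kappa e^{-L_k/2}\le1/2$, and so $\psi_{k+1}\le3/2$. Thus $\chi_k'(\psi_k)\le L_ke^{-L_k/2}$ for all $k$. A second induction, using (11) and (12), now gives

$$X_k\le1,\qquad D_k\le2\kappa L_ke^{-L_k/2}\le\tfrac12e^{-L/4}.\tag{13}$$

Call $k$ *active* if $X_k\le-1/L_k$ and $\psi_k\ge1/L_k$. Note that $\psi_k\ge r_k(z)\ge-\Delta_k$. So if $\Delta_0\le-1/L$, then $0$ is active. If $\Delta_k\le-e^{-L/4}$ for some $k\ge1$, then (12) and (13) give $X_k\le-\frac12e^{-L/4}\le-1/L_k$, and $k$ is active. Hence some index is active if the conclusion fails.

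Let $k<m$ be active. Then $D_k\le0$ by (11), and

$$\psi_{k+1}\ge\frac{U_k}{b_{k+1}}\ge\frac{e^{-2L_k}}{\kappa}\ge\frac2{L_{k+1}}.$$

By (12), $X_{k+1}\le1/L_m-2/L_{k+1}\le-1/L_{k+1}$, so $k+1$ is active. It follows that $m$ is active. Then $\dot\psi_m<0$, which contradicts the minimality of $z$. ∎

**THEOREM 3 (UPPER BOUND).** *Let $\kappa>1$ and $1\le q<p$, and define $m,u$ by (2). For all sufficiently small $\varepsilon>0$,*

$$\frac1{\delta_q(\varepsilon)}\le\exp_m\big(16q\,\varepsilon^{-1/u}\big).$$

*Applied to (FP), each step of the method minimises one ratio, with non-negative convex numerator and positive concave denominator, over $X$ with added constraints of the form $f_j-\epsilon_jg_j\le0$.*

PROOF: Put $L=2\varepsilon^{-1/u}$ and $\zeta=1/(3\kappa^2L^qL_m)$. Call $s$ of the indices *slow*, and divide the rest into $q$ groups of $m$ *fast* indices. Step $t$ uses the $t$-th group and one slow index. The slow indices are taken cyclically, so each is used at least $u$ times.

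In terms of the answers $z_t$, define $F_1=N_0=K$ and

$$F_t=\{w\in K:r(w)\le r(z_{t-1})+\zeta^{t-1}/2\}\quad(t\ge2),$$

$$N_t=\{w\in K:r(w)\le r(z_t)+\zeta^t\}\quad(t\ge1).$$

Step $t$ will minimise over $F_t$. Hence both $F_t$ and $N_t$ are contained in $N_{t-1}$.

Before step $t$, the method holds for each slow index $j$ an interval $[\alpha_j,\alpha_j+\ell_j]$ which contains $r_j(N_{t-1})$. Here $\alpha_j\ge0$, and $\ell_j=(2/L)^k$ if $j$ has been used $k$ times. Initially the interval is $[0,1]$.

Let $j$ be the slow index of step $t$. The method minimises $\psi_m$ over $F_t$, with the fast pairs in positions $1,\dots,m$ and with

$$\big(\max(a_j-\alpha_jb_j,0)/\ell_j,\ b_j\big)$$

in position $0$. This objective is quasiconvex on $Z$. On $F_t$ the substitution is linear and takes values in $Z(m+1,\kappa)$.

Let $w\in N_t$. Put $w'=w$ if $t=1$, and $w'=(1-2\kappa\zeta)w+2\kappa\zeta z_{t-1}$ otherwise. In the second case (4) gives

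$$r(w')-r(z_{t-1})\le(1-2\zeta)(1+2\zeta)\zeta^{t-1}/2 .$$

In both cases, therefore, $w'\in F_t$. Also $|r(w')-r(w)|\le2\kappa^2\zeta$ by (4), so

$$r(w')-r(z_t)\le3\kappa^2\zeta\le\ell_j/L_m\le 1/L_m .$$

Lemma 6 now applies to $z_t$ and $w'$. For the slow index it gives

$$r_j(z_t)-\ell_j/L-2\kappa^2\zeta\le r_j(w)\le r_j(z_t)+\zeta .$$

This interval has length at most $2\ell_j/L$, which supplies the required update. For each fast index $i$ of the step, it shows in the same way that $r_i$ varies on $N_t$ by at most $e^{-L/4}+1/L_m$. This is less than $\varepsilon$ when $\varepsilon$ is small.

After step $q$, each slow ratio varies on $N_q$ by at most $(2/L)^u=\varepsilon$, and each fast ratio by less than $\varepsilon$. Thus $z_q$ is $(\varepsilon,\zeta^q)$-efficient. Induction gives $4L_k\le\exp_k(4L)$, and so for large $L$

$$\zeta^{-q}\le L_m^{2q}\le\exp_m(8qL)=\exp_m\big(16q\,\varepsilon^{-1/u}\big).$$

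Finally, the objectives and the added constraint functions are non-decreasing in $a$ and non-increasing in $b$. For the set (1), the minima may therefore be taken at points $(f(x),g(x))$. The monotonicity and convexity of $U_{m-1}$ show that the resulting numerator is non-negative and convex in $x$. ∎

Theorems 2 and 3 together prove (3).

**Remark 3.** Each subproblem in Theorem 3 belongs to the class treated by Schaible's single-objective duality [10]. For $q=p$, use the same sets $F_t,N_t$ with $\zeta=\varepsilon/(3\kappa^2)$, where $0<\varepsilon\le1$, and simply minimise $r_t$ at step $t$. The point $w'$ shows that $r_t$ varies on $N_t$ by at most $3\kappa^2\zeta$. Hence $\delta_p(\varepsilon)\ge(\varepsilon/(3\kappa^2))^p$. So $p$ is also the least number of steps which gives a trade-off bound polynomial in $1/\varepsilon$.

**COROLLARY 2.** *Suppose that the indices are divided into $p'$ known groups, and consider only sets $K$ on which the denominators within each group coincide. Then an efficient solution can be guaranteed in $q\ge1$ steps if and only if $q\ge p'$. For $q<p'$, formula (3) holds with $p'$ in place of $p$ in (2).*

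PROOF: For the lower bounds, let the numerators within each group coincide as well.

For the upper bounds, replace each group by the average of its ratios, which is a ratio with the group's denominator. Apply the methods of Theorems 1 and 3 to these averages. Both return their last answer, so the output is a point of $K$. Efficiency for the averages implies efficiency for the original ratios. If $\delta\le\varepsilon/(2p)$, then $(\varepsilon/(2p),\delta)$-efficiency for the averages implies $(\varepsilon,\delta)$-efficiency for the original ratios. ∎

**Remark 4.** The common-denominator programs of [12, 14] have $p'=1$, and one step suffices. In the generality of [5, 13], each further denominator adds exactly one exponential to the best guarantee obtainable from a single quasiconvex aggregate.

## REFERENCES

[1] J. Abernethy, R.E. Schapire and U. Syed, 'Lexicographic optimization: algorithms and stability', arXiv:2405.01387 (2024).

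[2] V. Chankong and Y.Y. Haimes, *Multiobjective Decision Making: Theory and Methodology* (North-Holland, New York, 1983).

[3] E.U. Choo, 'Proper efficiency and the linear fractional vector maximum problem', *Oper. Res.* **32** (1984), 216–220.

[4] G. Debreu and T.C. Koopmans, 'Additively decomposed quasiconvex functions', *Math. Programming* **24** (1982), 1–38.

[5] R.R. Egudo, 'Multiobjective fractional duality', *Bull. Austral. Math. Soc.* **37** (1988), 367–378.

[6] R.W. Freund and F. Jarre, 'Solving the sum-of-ratios problem by an interior-point method', *J. Global Optim.* **19** (2001), 83–102.

[7] A.M. Geoffrion, 'Proper efficiency and the theory of vector maximization', *J. Math. Anal. Appl.* **22** (1968), 618–630.

[8] Z. Li and S. Wang, 'ε-approximate solutions in multiobjective optimization', *Optimization* **44** (1998), 161–174.

[9] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

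[10] S. Schaible, 'Fractional programming. I, Duality', *Management Sci.* **22** (1976), 858–867.

[11] H.D. Sherali and A.L. Soyster, 'Preemptive and nonpreemptive multi-objective programming: relationships and counterexamples', *J. Optim. Theory Appl.* **39** (1983), 173–186.

[12] C. Singh, 'A class of multiple-criteria fractional programming problems', *J. Math. Anal. Appl.* **115** (1986), 202–213.

[13] T. Weir, 'A duality theorem for a multiple objective fractional optimization problem', *Bull. Austral. Math. Soc.* **34** (1986), 415–425.

[14] T. Weir, 'A dual for a multiple objective fractional programming problem', *J. Inform. Optim. Sci.* **7** (1986), 261–269.
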